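# Existence and least curvature of feasible smoothings of the lower order penalty function

Claude

*Autonomous unpublished manuscript*

**Abstract** Bai and Luo smoothed the lower order penalty function so that its global minimizers become exactly feasible, provided that the strictly feasible points are dense in the feasible set. We determine how far this hypothesis can be weakened by any smoothing that is independent of the objective and works for all $C^2$ objectives. The feasible set is assumed to lie in the interior of a compact box. Such a smoothing exists in class $C^2$ if and only if the feasible set is the closure of its interior. It exists in class $C^{1,1}$ if and only if every nonempty relatively open part of the set has positive measure, and in class $C^1$ if and only if no such part lies in the graph of a difference of convex functions. For normalized objectives, we also find the least curvature of a penalty with feasible $\varepsilon$-optimal minimizers, up to absolute factors in the curvature and in $\varepsilon$.

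**Keywords** modified penalty function, feasible smoothing, curvature lower bound, d.c. hypersurface

**Chinese Library Classification** O221.2

**2010 Mathematics Subject Classification** 90C30, 26B25

**低阶罚函数可行光滑化的存在性与最小曲率**

**摘要** 设可行域位于紧箱子的内部，罚项与目标函数无关，且适用于一切 $C^2$ 目标函数．本文分别给出 $C^2$、$C^{1,1}$ 和 $C^1$ 类可行光滑化存在的充要条件，并对规范化的目标函数给出罚项最小曲率的上下界．

**关键词** 修正罚函数，可行光滑化，曲率下界，d.c. 超曲面

## 0 Introduction

We study penalty functions for the problem

$$
[P]\qquad \min\ f(x)\quad\text{s.t.}\quad g_i(x)\leqslant0,\ i=1,\ldots,m,\quad x\in X,
$$

in which $f,g_i\in C^2(\mathbb R^n)$ and $X$ is a compact box. Let $S$ be its feasible set. For a fixed $k\in(0,1)$, the lower order penalty function is

$$
\varphi_{q,k}=f+qV,\qquad V(x)=\sum_{i=1}^m(\max\{0,g_i(x)\})^k. \tag{0.1}
$$

A differentiable nonnegative penalty that vanishes on $S$ generally has infeasible minimizers (see [2]). Modified penalty functions avoid this by charging some feasible points. They were constructed for single exponents in [13, 14] and for all $k\in(0,1)$ by Bai and Luo [1]. Theorem 1.2 of [1] gives feasible, approximately optimal global minimizers for large $q$, under the geometric hypothesis

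$$
S=\operatorname{cl}\{x\in X\mid g_i(x)<0,\ i=1,\ldots,m\}. \tag{0.2}
$$

Tatarenko and Nedić [12] later obtained explicit feasibility thresholds for convex problems on polyhedra with interior. These results analyze particular formulas. We know of no earlier description of the feasible sets for which some smoothing has this property. Smooth exact penalties that use the objective or extra variables (see [6]) belong to a different model.

Here we give such a description, for $S\subset\operatorname{int}X$ and smoothings that serve all $C^2$ objectives. Theorem 1.1 shows that the answer depends on the smoothness required:

- Class $C^2$ or $C^\infty$ is possible exactly when $S=\operatorname{cl}(\operatorname{int}S)$.
- Class $C^{1,1}$, to which the smoothing of [1] belongs, is possible exactly when $S$ has positive measure near each of its points.
- Class $C^1$ is possible exactly when $S$ is nowhere locally contained in the graph of a difference of convex functions.

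Thus exact feasibility can be achieved on some Cantor sets, and even on some $C^1$ plane arcs. For analytic constraints, the three conditions coincide. Theorem 2.1 gives matching lower and upper bounds for the curvature that is needed, with constants independent of $n$, $m$ and $S$. The negative results cover every penalty in the model. The positive results are existence theorems, and their penalties need not have the form $\sum_i p(g_i(x))$.

One step in the $C^{1,1}$ case maps a set of positive measure onto a ball by a Lipschitz map. Whether this is always possible was Laczkovich's problem, recently solved by Gáspár [8], whose work also involves proximal maps. We claim no novelty for that fact, and we prove the quantitative form that we need.

Section 1 characterizes the sets that admit feasible smoothings. Section 2 proves the curvature bounds and gives examples.

## 1 Feasible smoothing approximation

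We write $B(a,r)$ and $\overline B(a,r)$ for open and closed Euclidean balls, $|E|$ for Lebesgue measure, and $\omega_n=|B(0,1)|$. A *portion* of a closed set $E$ is a set $E\cap B(a,r)$ with $a\in E$ and $r>0$. The symbol $\mathcal C$ denotes one of the classes $C^1$, $C^{1,1}$ (locally Lipschitz gradient), $C^2$, $C^\infty$.

The restrictions of $C^2$ functions to $X$ form a Banach space $C^2(X)$, in which polynomials are dense. Its norm $\|h\|_*$ is the maximum over $X$ of $|h|$, $\|\nabla h\|$ and $\|\nabla^2h\|$. The following assumption is made throughout.

**Assumption 1** $S$ is nonempty and $S\subset\operatorname{int}X$.

For a nonempty $S$, this can be arranged by counting the bounds of the box among the $g_i$ and enlarging the box.

**Definition 1.1** *A feasible smoothing of class $\mathcal C$ is a family of functions $\Psi_{q,\varepsilon}\in\mathcal C$, $q,\varepsilon>0$, independent of $f$, such that:*

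*(i) $0\leqslant\Psi_{q,\varepsilon}-qV\leqslant\varepsilon$ on $X$;*

*(ii) for each $f\in C^2$ and $\varepsilon>0$ there is $q^*$ such that, for $q>q^*$, every global minimizer of $f+\Psi_{q,\varepsilon}$ on $X$ lies in $S$.*

By (i), a feasible minimizer $\overline x$ automatically satisfies $0\leqslant f(\overline x)-\min_Sf\leqslant\varepsilon$.

**Remark 1.1** Under (0.2), the penalty term of [1] is a feasible smoothing of class $C^{1,1}$. Property (i) is Proposition 1.1 of [1]. For (ii), note that the minimizers approach $S$ as $q\to\infty$. Every infeasible point is charged at least $(k/2)^k\varepsilon/m$, while a fixed strictly feasible, nearly optimal point is eventually charged nothing.

We first reduce the question to a local one.

**Definition 1.2** *A well for a portion $S\cap B$ is a continuous function $W$ for which there is $\sigma>0$ such that, whenever $\|h\|_*\leqslant\sigma$, all minimizers of $W+h$ on $X$ lie in $S\cap B$.*

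**Lemma 1.1** *A feasible smoothing of class $\mathcal C$ exists if and only if every portion of $S$ has a well of class $\mathcal C$.*

**Proof** Let a feasible smoothing be given, and let $B=B(a,r)$ with $a\in S$. The set

$$
\mathcal N=\{f\in C^2(X)\mid f>f(a)+1\text{ on }X\setminus B\}
$$

is nonempty and open. For $f\in\mathcal N$, property (i) puts all minimizers of $f+\Psi_{q,1}$ in $B$. By (ii), the closed sets

$$
\mathcal F_q=\{f\mid \min_S(f+\Psi_{q,1})=\min_X(f+\Psi_{q,1})\},\qquad q=1,2,\ldots,
$$

cover $C^2(X)$. By Baire's theorem, some $\mathcal F_q$ contains a nonempty open set $\mathcal N'\subset\mathcal N$.

Let $f\in\mathcal N'$, and let $\overline x$ minimize $f+\Psi_{q,1}$. For small $\delta>0$, the objective $f+\delta\|x-\overline x\|^2$ is in $\mathcal N'$ and has $\overline x$ as its only penalized minimizer. Hence $\overline x\in S$. So $f_0+\Psi_{q,1}$ is a well for any polynomial $f_0\in\mathcal N'$.

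Conversely, suppose that the wells exist, and fix $q$ and $\varepsilon$. Mollify $\max\{qV-\varepsilon/8,0\}$ at a sufficiently small scale and add $\varepsilon/4$. This gives $A\in C^\infty$ with

$$
qV\leqslant A\leqslant qV+\varepsilon/2\ \text{ on }X,\qquad A\geqslant\varepsilon/4,\qquad A=\varepsilon/4\ \text{ on }S.
$$

Take a maximal $2/q$-separated set $\{a_j\}\subset S$. The finitely many balls $B_j=B(a_j,1/q)$ are disjoint. Let $W_j$ be a well for $S\cap B_j$ with constant $\sigma_j$, normalized by $\min_XW_j=W_j(z_j)=0$. Then $z_j\in S$, and each point of $S$ is within $3/q$ of some $z_j$.

Choose $t$ so large that $tW_j\geqslant2$ on $X\setminus B_j$ and $\varepsilon t\sigma_j\geqslant2q$ for all $j$. Choose a smooth nondecreasing $\chi$ with $\chi(s)\leqslant s$ for all $s$, $\chi(s)=s$ for $s\leqslant1/2$, and $\chi(s)=1$ for $s\geqslant2$. Put

$$
\Psi_{q,\varepsilon}=A+\frac\varepsilon2\prod_j\chi(tW_j). \tag{1.1}
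$$

This function is of class $\mathcal C$ and satisfies (i). At each point of $X$, at most one factor differs from 1.

Fix $f$ and $\varepsilon$, and let $\overline x$ minimize $f+\Psi_{q,\varepsilon}$. Since $qV(\overline x)\leqslant2\|f\|_*+\varepsilon$, the distance from $\overline x$ to $S$ tends to zero as $q\to\infty$, uniformly over the minimizers. For large $q$ we therefore have $q\geqslant\|f\|_*$ and $f(z_i)-f(\overline x)<\varepsilon/4$ for some $i$. As $\Psi_{q,\varepsilon}(z_i)=\varepsilon/4$, the product in (1.1) is less than $1/2$ at $\overline x$. So it equals $tW_j(\overline x)$ for some $j$.

By the choice of $t$, all minimizers of $F=f+\frac{\varepsilon t}{2}W_j$ on $X$ lie in $S$. If $y$ is one of them, then

$$
F(\overline x)+\frac\varepsilon4\leqslant(f+\Psi_{q,\varepsilon})(\overline x)\leqslant(f+\Psi_{q,\varepsilon})(y)\leqslant F(y)+\frac\varepsilon4 .
$$

Thus $\overline x$ also minimizes $F$, and $\overline x\in S$. ∎

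**Remark 1.2** The first half of the proof needs (ii) only for a residual set of objectives. The objectives with a unique minimizer on $S$ form such a set, because having a solution set of diameter less than $1/j$ is an open and dense property. Coercivity can be arranged outside $X$. Hence the necessary conditions in Theorem 1.1 remain necessary if (ii) is required only for coercive objectives with finitely many minimizers on $S$, as in [1].

Wells will be built from convex functions.

**Lemma 1.2** *Let $E\subset\overline B(a,r)$, and let $U$ be a convex $C^1$ function with $\nabla U(E)\supset\overline B(0,\rho)$, $\rho>0$. Put*

$$
W=U-\frac\rho4\beta,\qquad \beta(x)=\sqrt{r^2+\|x-a\|^2}. \tag{1.2}
$$

*Let $Y\supset E$ be closed and convex. If $h\in C^2$ satisfies $\|\nabla h\|\leqslant\rho/4$ and $\|\nabla^2h\|\leqslant\rho/(128r)$ on $Y$, then $W+h$ attains its minimum on $Y$, and only at points of $E$.*

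**Proof** Write $W+h=U+\eta$, so that $\|\nabla\eta\|\leqslant\rho/2$ on $Y$. Choose $y_0\in E$ with $\nabla U(y_0)=0$. For $x\neq a$, the tangent plane at a point of $E$ with gradient $\rho(x-a)/\|x-a\|$ gives $U(x)\geqslant U(y_0)+\rho(\|x-a\|-r)$. Hence

$$
(U+\eta)(x)-(U+\eta)(y_0)\geqslant\frac\rho2(\|x-a\|-3r),\qquad x\in Y.
$$

So minimizers exist and lie in $Y'=Y\cap\overline B(a,3r)$. On $Y'$ we have $\nabla^2\beta\succeq r^2\beta^{-3}I\succ I/(32r)$, so $\eta$ is strictly concave there.

Given a minimizer $\overline x$, choose $y\in E$ with $\nabla U(y)=-\nabla\eta(\overline x)$. If $y\neq\overline x$, then

$$
U(y)\leqslant U(\overline x)+\nabla U(y)^T(y-\overline x),\qquad
\eta(y)<\eta(\overline x)+\nabla\eta(\overline x)^T(y-\overline x).
$$

Adding these contradicts minimality. ∎

The next alternative yields $U$ in both the $C^1$ and the $C^{1,1}$ case. Its fixed point step, which produces an additive eigenvalue, is familiar from weak KAM theory [7].

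**Lemma 1.3** *Let $K\subset\mathbb R^n$ be nonempty and compact, and let $\mathcal A_0,\mathcal A_1\subset C(K)$ be nonempty compact families of $R$-Lipschitz functions. For $\phi\in C(K)$ put*

$$
\Gamma_i(\phi)=\bigcup_{\ell\in\mathcal A_i}\operatorname*{argmin}_K(\phi-\ell).
$$

*Then there is an $R$-Lipschitz $\phi$ such that either $\Gamma_0(\phi)=\Gamma_1(\phi)=K$ or $\Gamma_0(\phi)\cap\Gamma_1(\phi)=\emptyset$.*

**Proof** Define

$$
T_i\phi(x)=\max_{\ell\in\mathcal A_i}\{\ell(x)+\min_K(\phi-\ell)\}.
$$

The map $T_i$ is nonexpansive in the uniform norm, and $T_i\phi$ is $R$-Lipschitz. Directly from the definition,

$$
T_i\phi\leqslant\phi,\qquad \min_K(T_i\phi-\ell)=\min_K(\phi-\ell)\ \ (\ell\in\mathcal A_i),\qquad \Gamma_i(T_i\phi)=K. \tag{1.3}
$$

Fix $x_0\in K$. The $R$-Lipschitz functions vanishing at $x_0$ form a compact convex set. Apply Schauder's theorem on this set to $\phi\mapsto T_0T_1\phi-(T_0T_1\phi)(x_0)$. We obtain $\phi_0,\phi_1$ and $\lambda\in\mathbb R$ with

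$$
T_1\phi_0=\phi_1,\qquad T_0\phi_1=\phi_0-\lambda.
$$

By (1.3), $d=\phi_0-\phi_1$ satisfies $0\leqslant d\leqslant\lambda$. Put $\phi=(\phi_0+\phi_1)/2$. If $\lambda=0$, then $\phi=T_1\phi_0=T_0\phi_1$, and the first case holds.

Suppose $\lambda>0$. We have $\phi_1\leqslant\phi\leqslant\phi_0$. By (1.3), the two outer functions have the same minimum after subtracting any $\ell\in\mathcal A_1$. Hence $\phi=\phi_1$, that is $d=0$, on $\Gamma_1(\phi)$. The same argument with $\phi_0-\lambda\leqslant\phi-\lambda/2\leqslant\phi_1$ and $\ell\in\mathcal A_0$ gives $d=\lambda$ on $\Gamma_0(\phi)$. So the two sets are disjoint. ∎

We shall use a standard fact about conjugates. If $u$ is continuous and strictly convex on $\overline B(0,\rho)$, then

$$
U(x)=\max_{\|\xi\|\leqslant\rho}\{\xi^Tx-u(\xi)\} \tag{1.4}
$$

is convex and $C^1$, and $\nabla U(x)$ is the unique maximizer. If $u-\frac12\|\cdot\|^2$ is convex, then $\nabla U$ is 1-Lipschitz.

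A *d.c. hypersurface* is a set that, in some orthonormal coordinates $(x',x_n)$, has the form $x_n=c_1(x')-c_2(x')$ with $c_1,c_2:\mathbb R^{n-1}\to\mathbb R$ convex. For $n=1$ it is a point. The convex function $\max\{x_n+c_2,c_1\}$ is nondifferentiable at every point of this set. The following converse is known.

**Lemma 1.4** (See [15]) *The points at which a convex function $\mathbb R^n\to\mathbb R$ is nondifferentiable can be covered by countably many d.c. hypersurfaces.*

By Baire's theorem, a portion covered by countably many d.c. hypersurfaces contains a smaller portion lying in one of them. So the following conditions on a compact set $E$ are equivalent, and we call them *condition (D)*:

- no portion of $E$ lies in a d.c. hypersurface;
- no portion of $E$ is covered by countably many d.c. hypersurfaces;
- every convex function on $\mathbb R^n$ is differentiable at some point of each portion of $E$.

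The proof of the next proposition shows that a typical continuous function on such a set has a strictly convex conjugate. For smoothness of typical convex envelopes on a cube, see [4].

**Proposition 1.1** *If a nonempty compact set $E$ satisfies (D), there is a convex $C^1$ function $U$ with $\nabla U(E)\supset\overline B(0,1)$.*

**Proof** Fix disjoint closed balls $D_0,D_1\subset\overline B(0,R)$, and let $\mathcal A_i=\{x\mapsto\xi^Tx\mid\xi\in D_i\}$. By compactness, the set

$$
\mathcal O=\{\psi\in C(E)\mid\Gamma_0(\psi)\cap\Gamma_1(\psi)=\emptyset\}
$$

is open. We show that it is dense.

Let $\psi\in C(E)$ and $\delta>0$. Choose $r>0$ such that

$$
|\psi(x)-\psi(y)|+R\|x-y\|<\delta\qquad(x,y\in E,\ \|x-y\|\leqslant r). \tag{1.5}
$$

Take a finite $r$-net $\{x_j\}\subset E$, and choose $0<r'\leqslant r$ so that the sets $K_j=E\cap\overline B(x_j,r')$ are disjoint. Lemma 1.3 on $K_j$ gives an $R$-Lipschitz function $\phi_j$. If its first case held, the convex function

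$$
x\mapsto\max_{\xi\in D_0\cup D_1}\Big\{\xi^Tx+\min_{y\in K_j}(\phi_j(y)-\xi^Ty)\Big\}
$$

would have subgradients in both $D_0$ and $D_1$ at every point of $K_j$, contrary to (D). Hence $\Gamma_0(\phi_j)\cap\Gamma_1(\phi_j)=\emptyset$.

Add constants so that $\phi_j(x_j)=\psi(x_j)-\delta$. Define $\phi$ on $K=\bigcup_jK_j$ by $\phi=\phi_j$ on $K_j$. It is Lipschitz, and $\psi-2\delta<\phi<\psi$ on $K$ by (1.5). For sufficiently large $M>R$, the function

$$
\widetilde\psi(x)=\min\Big\{\psi(x),\ \min_{y\in K}(\phi(y)+M\|x-y\|)\Big\}
$$

equals $\phi$ on $K$ and satisfies $\psi-3\delta\leqslant\widetilde\psi\leqslant\psi$ on $E$.

Let $x$ minimize $\widetilde\psi(x)-\xi^Tx$ on $E$, where $\|\xi\|\leqslant R$. If $\widetilde\psi(x)=\psi(x)$, a net point within $r$ of $x$ gives a smaller value by (1.5). Thus $\widetilde\psi(x)=\phi(y)+M\|x-y\|$ for some $y\in K$, and $M>R$ forces $x=y$. So $x$ lies in a unique $K_j$ and minimizes $\phi_j(x)-\xi^Tx$ there. It follows that $\widetilde\psi\in\mathcal O$, which proves density.

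Now intersect the sets $\mathcal O$ over all pairs of disjoint closed balls with rational centers and radii. Baire's theorem gives $\psi\in C(E)$ such that no point attains

$$
u(\xi)=\max_{x\in E}\{\xi^Tx-\psi(x)\}
$$

for two different values of $\xi$. If $u$ were affine on a segment, a maximizer for the midpoint would be a maximizer for both endpoints. Hence $u$ is strictly convex.

Define $U$ by (1.4) with $\rho=1$. If $\|\xi\|\leqslant1$ and $x\in E$ attains $u(\xi)$, then $x\in\partial u(\xi)$, and so $\nabla U(x)=\xi$. ∎

For Lipschitz gradients we need a numerical counterpart of (D). Given a convex $w:\mathbb R^n\to\mathbb R$, let $\mathcal T(w)$ be the set of points $x$ for which some $\xi$ satisfies

$$
w(y)\leqslant w(x)+\xi^T(y-x)+\tfrac12\|y-x\|^2\qquad\text{for all }y\in\mathbb R^n. \tag{1.6}
$$

Such a $\xi$ is necessarily the only subgradient of $w$ at $x$.

**Definition 1.3** *The thickness of a bounded set $E$ is*

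$$
\gamma(E)=\inf\{\operatorname{Lip}(w)\mid w\text{ convex},\ \mathcal T(w)\cap E=\emptyset\}.
$$

**Lemma 1.5** *The thickness is monotone and has the following properties:*

*(i) $\gamma(E\cup F)\leqslant\gamma(E)+\gamma(F)$;*

*(ii) $\gamma(B(a,r))\geqslant r$;*

*(iii) $\gamma(E)\leqslant b$ if $E\subset\{|x_n|\leqslant b\}$;*

*(iv) $\gamma(E)\leqslant(|E|/\omega_n)^{1/n}$ if $E$ is measurable.*

**Proof** (i) Subtracting a supporting affine function of either summand in (1.6) gives $\mathcal T(w_1+w_2)\subset\mathcal T(w_1)\cap\mathcal T(w_2)$.

(ii) Let $\operatorname{Lip}(w)<r$. A minimizer $x$ of $\frac12\|y-a\|^2-w(y)$ satisfies (1.6) with $\xi=x-a$. Thus $\|x-a\|<r$.

(iii) Take $w=\frac{1+\delta}{2}x_n^2$ for $|x_n|\leqslant b+\delta$, continued by its tangent planes, and let $\delta\downarrow0$.

(iv) Let $\omega_nR^n>|E|$. Choose a nonempty bounded open set $G\supset E$ and $b>1$ with $b^n|G|<\omega_nR^n$. By Brenier's theorem [3, 11], the gradient of some convex function $w$ carries the uniform probability measure on $G$ to that on $B(0,R)$. Replace $w$ by the supremum of its tangent planes at those points of $G$ where the gradient exists and has norm at most $R$. Then $w$ is $R$-Lipschitz on $\mathbb R^n$, and its gradient is unchanged almost everywhere on $G$.

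We use the standard comparison argument for Monge–Ampère measures (see [9]). Suppose that (1.6) holds at $x\in G$, and put $v(z)=w(x+z)-w(x)-\xi^Tz\leqslant\frac12\|z\|^2$. For small $t>0$, the open set

$$
\Omega=\{z\mid \tfrac b2\|z\|^2-t<v(z)\}
$$

contains 0 and satisfies $x+\Omega\subset G$.

Let $v$ be differentiable at $z\in\Omega$, with tangent plane $\ell\leqslant v$. The function $\frac b2\|\cdot\|^2-t-\ell$ is negative at $z$, hence also at its minimizer $\nabla v(z)/b$. Therefore $\nabla v(z)/b\in\Omega$. So $\nabla w$ maps almost all of $x+\Omega$ into $\xi+b\Omega$, and

$$
\frac{|\Omega|}{|G|}\leqslant\frac{b^n|\Omega|}{\omega_nR^n}.
$$

This contradicts the choice of $b$. Hence $\gamma(E)\leqslant R$. ∎

Put $\theta(a,r)=|S\cap B(a,r)|/(\omega_nr^n)$. Parts (i), (ii) and (iv) give $r\leqslant\gamma(S\cap\overline B(a,r))+r(1-\theta(a,r))^{1/n}$. With Bernoulli's inequality and another use of (iv), we obtain

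$$
\frac rn\,\theta(a,r)\leqslant\gamma(S\cap\overline B(a,r))\leqslant r\,\theta(a,r)^{1/n}. \tag{1.7}
$$

**Proposition 1.2** *If $E$ is compact and $0<\rho<\gamma(E)$, there is a convex function $U$ with 1-Lipschitz gradient such that $\nabla U(E)\supset\overline B(0,\rho)$.*

**Proof** Apply Lemma 1.3 on the ball of slopes $K=\overline B(0,\rho)$, with

$$
\mathcal A_0=\{\xi\mapsto\xi^Tx\mid x\in E\},\qquad
\mathcal A_1=\{\xi\mapsto\tfrac12\|\xi\|^2+\xi^Tz\mid z\in E-K\}.
$$

Let $\phi$ be the resulting function, and put $U(x)=\max_{\xi\in K}\{\xi^Tx-\phi(\xi)\}$. Since $U$ is convex and $\rho$-Lipschitz, there is $x\in E\cap\mathcal T(U)$.

Let $\xi_0$ attain $U(x)$. Then $\xi_0\in\Gamma_0(\phi)$, and $\xi_0$ is the slope in (1.6). For $\xi\in K$ and $y=x+\xi-\xi_0$,

$$
\phi(\xi)\geqslant\xi^Ty-U(y)\geqslant\phi(\xi_0)+x^T(\xi-\xi_0)+\tfrac12\|\xi-\xi_0\|^2.
$$

Thus $\xi_0\in\Gamma_1(\phi)$, with $z=x-\xi_0$. The two sets meet, so both equal $K$.

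Since $\Gamma_1(\phi)=K$, the function $\phi-\frac12\|\cdot\|^2$ is convex, and $\nabla U$ is 1-Lipschitz. Since $\Gamma_0(\phi)=K$, every $\xi\in K$ equals $\nabla U(x)$ for some $x\in E$. ∎

**Theorem 1.1** *Under Assumption 1, a feasible smoothing exists*

*(a) in class $C^2$, or in class $C^\infty$, if and only if $S=\operatorname{cl}(\operatorname{int}S)$;*

*(b) in class $C^{1,1}$ if and only if every portion of $S$ has positive Lebesgue measure;*

*(c) in class $C^1$ if and only if no portion of $S$ lies in a d.c. hypersurface.*

**Proof** For sufficiency, fix a portion $S\cap B(a,2r)$.

- In (a), take a ball $E=\overline B(b,\rho)\subset S\cap B(a,r)$ and $U=\frac12\|x-b\|^2$.
- In (b), take $E=S\cap\overline B(a,r)$. Then $\gamma(E)>0$ by (1.7), and Proposition 1.2 supplies $U$.
- In (c), take $E=\operatorname{cl}(S\cap B(a,r))$. Each portion of $E$ contains a portion of $S$, so Proposition 1.1 supplies $U$.

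In each case Lemma 1.2 with $Y=X$ gives a well of the required class, and Lemma 1.1 applies.

For necessity, Lemma 1.1 gives a well $W$ of the stated class for each portion $S\cap B$. For all small $\xi$, the minimizers of $W(x)-\xi^Tx$ on $X$ lie in $S\cap B\subset\operatorname{int}X$, and so satisfy $\nabla W=\xi$.

(a) Let $x_0$ minimize $W$, and put $W_1=W+\delta\|x-x_0\|^2$ with $\delta>0$ small. Since $\nabla^2W_1(x_0)\succ0$, the function $W_1$ is convex on a ball $N\subset X$ around $x_0$. On $X\setminus N$ it exceeds $W_1(x_0)$ by at least a positive constant. For $y$ near $x_0$, the slope $\xi=\nabla W_1(y)$ is small, so $y$ minimizes $W_1(x)-\xi^Tx$ on all of $X$. Thus $y\in S$, and $x_0\in B\cap\operatorname{int}S$.

(b) The set $\nabla W(S\cap B)$ contains a ball. Lipschitz maps of $\mathbb R^n$ preserve null sets, so $|S\cap B|>0$. This is the argument behind Jensen's lemma (see [5]).

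(c) Let $w$ be convex on $\mathbb R^n$, and let $\overline x$ minimize $W-tw$ on $X$. For every $\xi\in\partial w(\overline x)$, the point $\overline x$ also minimizes $W(x)-t\xi^Tx$. The subgradients of $w$ are bounded on $X$. So for small $t>0$ we get $\overline x\in S\cap B$ and $t\xi=\nabla W(\overline x)$ for every such $\xi$. Hence $w$ is differentiable at $\overline x$, and (D) holds. ∎

**Corollary 1.1** *Suppose also that each $g_i$ is real analytic on $\mathbb R^n$ or has nonzero gradient on its zero set. Then a feasible smoothing of class $C^1$ exists if and only if $S=\operatorname{cl}(\operatorname{int}S)$.*

**Proof** Each $x\in S\setminus\operatorname{int}S$ is a zero of some $g_i\not\equiv0$. Either $g_i$ or, in the analytic case, one of its partial derivatives of some order vanishes at $x$ with nonzero gradient. Thus $S\setminus\operatorname{int}S$ is covered by countably many $C^2$ hypersurfaces, and hence by countably many d.c. hypersurfaces. If $S\neq\operatorname{cl}(\operatorname{int}S)$, this set contains a portion of $S$, and (D) fails. The converse follows from Theorem 1.1(a). ∎

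## 2 Curvature bounds and examples

We now ask how much curvature exact feasibility requires. We drop the requirement that the penalty approximate $qV$, minimize over $\mathbb R^n$, and normalize the objectives.

**Definition 2.1** *A function $\Psi\in C^1(\mathbb R^n)$ is $\varepsilon$-admissible if the following holds for every $f\in C^2$ with $\|\nabla f\|\leqslant1$ and $\|\nabla^2f\|\leqslant1/\varepsilon$ on $\mathbb R^n$: the function $f+\Psi$ has a global minimizer, and each global minimizer $\overline x$ satisfies $\overline x\in S$ and $f(\overline x)\leqslant\min_Sf+\varepsilon$.*

Let $\Lambda(\varepsilon)$ be the infimum of $\operatorname{Lip}(\nabla\Psi)$ over these functions, and put

$$
\gamma_S(r)=\inf_{a\in S}\gamma(S\cap\overline B(a,r)),\qquad \theta(r)=\inf_{a\in S}\theta(a,r).
$$

We use the conventions $\inf\emptyset=1/0=+\infty$.

**Theorem 2.1** *For every nonempty compact $S\subset\mathbb R^n$ and every $\varepsilon>0$,*

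$$
\frac1{12\,\gamma_S(6\varepsilon)}\leqslant\Lambda(\varepsilon)\leqslant\frac{64}{\gamma_S(\varepsilon/2)}. \tag{2.1}
$$

**Proof** *Lower bound.* Let $\Psi$ be $\varepsilon$-admissible with $L$-Lipschitz gradient. Let $x$ and $y$ minimize $\Psi(z)-z_1$ and $\Psi(z)-z_1/2$, respectively. Then $\nabla\Psi(x)=e_1$ and $\nabla\Psi(y)=e_1/2$, so $L>0$. For each of these two functions, take a gradient step with step size $1/L$ from the minimizer of the other. This gives

$$
\Psi(x)-x_1\leqslant\Psi(y)-y_1-\frac1{8L},\qquad
\Psi(y)-\frac{y_1}2\leqslant\Psi(x)-\frac{x_1}2-\frac1{8L}.
$$

Hence $1/(4L)\leqslant(x_1-y_1)/2$. The right side is at most $\varepsilon$, since $x\in S$ and $y$ is $\varepsilon$-optimal. So $L\geqslant1/(4\varepsilon)$.

Fix $a\in S$, and put $f_0=\frac12\sqrt{\varepsilon^2+\|x-a\|^2}$ and $F=f_0+\Psi$. The gradient of $F$ has Lipschitz constant at most $L+1/(2\varepsilon)\leqslant3L$. Let $w$ be convex with $\operatorname{Lip}(w)\leqslant1/(12L)$. Admissibility for $f=0$ shows that $\Psi$ is bounded below. Hence $F-3Lw$ is coercive and has a minimizer $\overline x$. The quadratic upper bound for $F$ gives $\overline x\in\mathcal T(w)$.

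Take $\xi\in3L\,\partial w(\overline x)$, so that $\|\xi\|\leqslant1/4$. Then $\overline x$ minimizes $f+\Psi$ for the normalized objective $f=f_0-\xi^T(x-a)$. Therefore $\overline x\in S$ and

$$
\tfrac14\|\overline x-a\|\leqslant f(\overline x)\leqslant f(a)+\varepsilon=\tfrac32\varepsilon.
$$

Thus $\mathcal T(w)$ meets $S\cap\overline B(a,6\varepsilon)$ for every such $w$ and $a$. This proves $\gamma_S(6\varepsilon)\geqslant1/(12L)$.

*Upper bound.* Put $r=\varepsilon/2$, and take $0<\rho<\gamma_S(r)$ and $L=64/\rho$. By (1.7), $\rho<r$. Choose a finite $r$-net $\{a_j\}\subset S$. Apply Proposition 1.2 to $S\cap\overline B(a_j,r)$, define $W_j$ by (1.2), and add a constant so that $\min W_j=W_j(z_j)=0$. By Lemma 1.2, $z_j\in\overline B(a_j,r)$. So each point of $S$ is within $\varepsilon$ of some $z_j$.

Let $\psi=\min_jW_j\geqslant0$. The function $v=\frac12\|\cdot\|^2-\psi$ is convex, being a maximum of convex functions. We regularize $\psi$ in the manner of Lasry and Lions [10]. Let $H$ be the convex envelope of $\psi+\frac12\|\cdot\|^2$, and put

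$$
\Psi=L\big(H-\tfrac12\|\cdot\|^2\big)\leqslant L\psi.
$$

The conjugate of $H$ is

$$
H^*(\xi)=\tfrac14\|\xi\|^2+\sup_z\{v(\xi/2+z)-\|z\|^2\},
$$

which is finite and $\frac12$-strongly convex. Hence $H$ is differentiable, and

$$
\|\nabla H(x)-\nabla H(y)\|^2\leqslant2(\nabla H(x)-\nabla H(y))^T(x-y).
$$

This says that $\nabla H-\mathrm{id}$ is 1-Lipschitz, so $\nabla\Psi$ is $L$-Lipschitz.

Let $f$ be a normalized objective, and put $h=f/L$. Then $h$ satisfies the bounds of Lemma 1.2 on $\mathbb R^n$. Hence $\mu=\min(h+\psi)$ is attained, and only in $S$. Since $\|\nabla^2h\|<1$, the function $J=\mu-h+\frac12\|\cdot\|^2$ is a strictly convex minorant of $\psi+\frac12\|\cdot\|^2$. Thus $J\leqslant H$, and $h+\Psi/L$ also attains the minimum value $\mu$.

Let $\overline x$ be any minimizer of $h+\Psi/L$, and let $\ell$ be the tangent plane of $J$ at $\overline x$. Then $\ell(\overline x)=H(\overline x)$. The function $\psi+\frac12\|\cdot\|^2-\ell$ is coercive and nonnegative. Its minimum is zero, since otherwise $\ell+c\leqslant H$ for some $c>0$. By strict convexity of $J$, it can vanish only at $\overline x$. So $h(\overline x)+\psi(\overline x)=\mu$, which gives $\overline x\in S$.

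Finally, $h(\overline x)\leqslant\mu\leqslant h(z_j)$ for all $j$, so $f(\overline x)\leqslant\min_Sf+\varepsilon$. Thus $\Psi$ is $\varepsilon$-admissible. Now let $\rho\uparrow\gamma_S(r)$. ∎

**Corollary 2.1** *For every $\varepsilon>0$,*

$$
\frac1{72\,\varepsilon\,\theta(6\varepsilon)^{1/n}}\leqslant\Lambda(\varepsilon)\leqslant\frac{128\,n}{\varepsilon\,\theta(\varepsilon/2)}. \tag{2.2}
$$

*In particular, the order $1/\varepsilon$ is the best possible as $\varepsilon\downarrow0$, and it is attained if and only if $\liminf_{r\downarrow0}\theta(r)>0$.*

**Proof** Combine (1.7) and (2.1), and note that $\theta\leqslant1$. ∎

Every compact set is the zero set of a nonnegative $C^\infty$ function $g_1$. So each set below is the feasible set of a problem $[P]$ in a sufficiently large box. We write $\asymp$ for equality up to constant factors as $r$ or $\varepsilon$ tends to zero.

**Example 2.1** Start from $[0,1]$. At step $j\geqslant1$, remove the open middle fraction $2^{-j}$ of each remaining interval. Let $T$ be the limit set and $S=T^n$.

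The set $T$ fills at least the fraction $\prod_j(1-2^{-j})>0$ of every interval of the construction, and successive interval lengths have ratio at least $1/4$. Hence $\inf_{r\leqslant1}\theta(r)>0$. Although $S$ is totally disconnected and has no strictly feasible point, it has a feasible smoothing of class $C^{1,1}$. Moreover $\Lambda(\varepsilon)\asymp1/\varepsilon$, just as for a ball. It has no feasible smoothing of class $C^2$.

**Example 2.2** Let $S=\{(t,\zeta(t))\mid0\leqslant t\leqslant1\}\subset\mathbb R^2$, where $\zeta'$ is continuous and nowhere differentiable.

Suppose that a subarc were the graph of a difference of convex functions in some orthonormal coordinates. Its tangent angle would then have locally bounded variation. So $\zeta'$ would have bounded variation on an interval, which is impossible. Hence this $C^1$ arc has a feasible smoothing of class $C^1$. It has none of class $C^{1,1}$, since $|S|=0$. By Theorem 1.1(c), a regular $C^2$ arc has no feasible smoothing even of class $C^1$.

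**Example 2.3** Let $n,d\geqslant2$ be integers. We show that neither exponent of $\theta$ in (2.2) can be improved.

First take the cusp $S=\{x\in[0,1]^n\mid x_n\leqslant x_1^d\}$. For $a\in S$ and $r\leqslant1$, put $c=r/(2d\sqrt n)$. For each $i<n$, choose an interval in $[0,1]$ of length $c$ containing $a_i$, and keep only its right half when $i=1$. Over the product of these intervals, each vertical section of $S$ contains a segment of length $(c/2)^d$ within $2dc$ of $a_n$. Thus $|S\cap B(a,r)|$ is at least a constant times $r^{n-1+d}$.

At $a=0$ this order is exact, and $S\cap\overline B(0,r)\subset\{|x_n|\leqslant r^d\}$. Hence $\theta(r)\asymp r^{d-1}$, and $\gamma_S(r)\asymp r^d$ by (1.7) and Lemma 1.5(iii). Therefore

$$
\Lambda(\varepsilon)\asymp\varepsilon^{-d}\asymp\frac1{\varepsilon\,\theta(\varepsilon)}.
$$

Next take $S=\{0\}\cup\bigcup_{j\geqslant1}\overline B(2^{-j}e_1,2^{-jd})$. For $a\in S$ and $r\leqslant1$, the set $S\cap\overline B(a,r)$ contains a ball of radius $(r/6)^d$. To see this, use the ball with $r/6<2^{-j}\leqslant r/3$ if $\|a\|\leqslant r/2$, and a ball containing $a$ otherwise. Also $|S\cap B(0,r)|=O(r^{nd})$. Hence $\theta(r)\asymp r^{n(d-1)}$, and $\gamma_S(r)\asymp r^d$ by Lemma 1.5(ii) and (iv). Therefore

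$$
\Lambda(\varepsilon)\asymp\varepsilon^{-d}\asymp\frac1{\varepsilon\,\theta(\varepsilon)^{1/n}}.
$$
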